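# A Short Proof for Non-stationary Contextual Bandits: One Record, One Test, and a Counting Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lee, Luo and Wei (2019) showed that an oracle-efficient contextual bandit algorithm can attain optimal dynamic regret while knowing neither the number of switches nor the total variation of the data distributions. We give a short, self-contained proof of their high-probability bound. It uses an algorithm that builds its exploration distributions greedily and restarts on a single scalar test. The central step is that a random sample of time windows contains one of the best few. The same counting method also proves the bound for the original algorithm, Ada-ILTCB⁺, without modification.

## 1 Introduction

When the data distribution of a contextual bandit problem drifts, the natural benchmark is the best policy of each round. The shortfall against this benchmark is the *dynamic regret*. Its optimal rate depends on the number of switches $S$ and the total variation $\Delta$, which the learner rarely knows.

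Chen et al. (2019) proved that this knowledge is unnecessary. The simplest later proof that we know applies the MASTER reduction of Wei and Luo (2021) to the algorithm of Agarwal et al. (2014). Both proofs partition each doubling block into nearly stationary intervals and bound the regret accumulated while waiting for a detection. Both also rest on the optimization problem and the variance analysis of Agarwal et al. This paper obtains the same guarantee without those components.

**Main Result.** *An oracle-efficient algorithm that knows neither $S$ nor $\Delta$ has dynamic regret $\widetilde O(\min\{\sqrt{ST},\ \sqrt T+\Delta^{1/3}T^{2/3}\})$ with high probability.*

Theorem 2 gives the dependence on the numbers of actions and policies, which matches that of Chen et al. Three changes shorten the proof.

1. **Counting replaces waiting times.** At each scale, we rank the time windows by the value of their best policy. The ranking is deterministic, so a random schedule visits a window near the top. This bounds the number of rounds whose optimal value is far above the best value observed.
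2. **A greedy list replaces the optimization problem.** A harmonic sum gives the list's exploration guarantee. The list is short enough for a direct union bound to give generalization.
3. **One test suffices.** Our policy scores are upper confidence bounds in every environment. We therefore only compare the reward collected with the record score. No test on variances or on individual policies is needed.

The theorem of Chen et al. is stated for their algorithm Ada-ILTCB⁺. Appendix D proves it in that literal form as well. The proof for the new algorithm does not use that appendix.

## 2 Related Work

**Adaptivity to non-stationarity.** Randomized exploration at many scales is due to Auer, Gajane and Ortner (2018). Replaying earlier distributions is due to Chen et al. (2019), whose Hölder argument for counting epochs reappears in Lemma 6. From Wei and Luo (2021) we take aligned dyadic windows, the splitting of regret at a scalar benchmark, and the idea of testing collected reward. Their reduction interleaves fresh copies of a base algorithm and runs two tests. Wang (2022) shows that algorithms with high-probability static regret bounds against changing rewards can serve as its base.

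Zhang (2026) obtains optimal expected switching regret against an oblivious adversary without contexts. Banihashem and Hajiaghayi (2026) obtain oracle-efficient static regret bounds for adversarial losses with i.i.d. contexts. Neither setting covers the present one.

**Contextual bandits.** Balancing a policy's estimation variance against its regret, and proving the balance by induction over scales, goes back to Dudík et al. (2011) and Agarwal et al. (2014). So does the union bound over sparse mixtures. Our inverse-count bonus and its harmonic sum follow Xu and Zeevi (2020), who work with regression oracles. Our scores adapt the optimistic estimators of Exp3.P and Exp4.P (Auer et al., 2002; Beygelzimer et al., 2011). We prove everything we use from these works.

## 3 Preliminaries

There are $K$ actions, $T$ rounds, and a finite class $\Pi$ of policies $\pi:\mathcal X\to[K]$. To avoid trivial cases, let $K,|\Pi|\ge2$ and $T\ge4$. Distributions $\mathcal D_1,\dots,\mathcal D_T$ on $\mathcal X\times[0,1]^K$ are fixed in advance, and the pairs $(x_t,r_t)\sim\mathcal D_t$ are independent. In round $t$ the learner sees $x_t$, draws $a_t\sim p_t$, and sees $r_t(a_t)$.

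Let $R_t(\pi)=\mathbb E[r_t(\pi(x_t))]$, with maximizer $\pi_t^*$ and maximum $R_t^*$. The dynamic regret is $\sum_t\big(r_t(\pi_t^*(x_t))-r_t(a_t)\big)$. Non-stationarity is measured by

$$S=1+\sum_{t=2}^T\mathbf 1\{\mathcal D_t\ne\mathcal D_{t-1}\},\qquad \Delta_{[s,s']}=\sum_{t=s+1}^{s'}\|\mathcal D_t-\mathcal D_{t-1}\|_{\rm TV},\qquad \Delta=\Delta_{[1,T]}.$$

For any $[0,1]$-valued function $f$ and any rounds $s,t$ in an interval $I$,

$$|\mathbb E_{\mathcal D_s}f-\mathbb E_{\mathcal D_t}f|\le\Delta_I.\tag{1}$$

An *ERM oracle* takes pairs $(x,r)\in\mathcal X\times\mathbb R^K$ and returns a policy maximizing $\sum r(\pi(x))$. *Oracle-efficient* means polynomial time in $T$, $K$ and $\ln|\Pi|$, with each oracle call counted as one step.

**More notation.** Put $\widehat r_t(a)=r_t(a)\mathbf 1\{a_t=a\}/p_t(a)$. Let $R_I(\pi)$ and $\widehat R_I(\pi)$ be the averages of $R_t(\pi)$ and $\widehat r_t(\pi(x_t))$ over $t\in I$. For a list or distribution $P$ of policies, $f(P)$ denotes the average of $f$ under $P$. Given $\delta\in(0,1)$, set

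$$J=\log_2T,\qquad \Lambda=\ln(8T^3/\delta),\qquad C_0=\Lambda+2\ln|\Pi|.$$

Thus $J\ge2$ and $C_0\ge\Lambda\ge6$. The notation $\widetilde O$ hides logarithms of $T$, $K$ and $1/\delta$.

**Definition 1.** Given a parameter $d>0$, an interval $I\subseteq[T]$ is *calm* if $\Delta_I\le\sqrt{d/|I|}$, and *drifting* otherwise. We write
$$\Phi=\min\big\{\sqrt{dST},\ (d\Delta)^{1/3}T^{2/3}\big\}.$$

The only concentration result we quote is the Azuma–Hoeffding inequality: a sum of $n$ martingale differences in $[-c,c]$ exceeds $c\sqrt{2n\Lambda}$ with probability at most $e^{-\Lambda}$.

## 4 Algorithm

Set
$$L=\lceil KC_0\rceil,\qquad d=256J^2L,\qquad \ell_m=2^mL,\qquad \epsilon_m=\sqrt{d/\ell_m}=16J\,2^{-m/2}.$$
The *levels* are the integers $m\ge0$ with $\ell_m\le T$. There are at most $J$ of them.

**Schedule.** The algorithm works in *epochs* separated by restarts. In an epoch that begins at round $\tau$, the *windows* of level $m$ are
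$$W_{m,k}=[\tau+k\ell_m,\ \tau+(k+1)\ell_m-1],\qquad k=1,2,\dots$$
Divide them by their index $k$ into the groups $\{1\},\{2,3\},\{4,5,6\},\dots$ In each group, independently, declare one uniformly random window *active*. In particular $W_{m,1}$ is always active.

An index in the $i$th group is at least $i^2/4$. Hence the level-$m$ windows that meet the first $n$ rounds of the epoch lie in

$$\text{at most }2\sqrt{n/\ell_m}\text{ groups, each of size at most }2\sqrt{n/\ell_m}.\tag{2}$$

**Lists.** For a list $P$ of policies from $\Pi$, with repetitions allowed, define
$$N_P(x,a)=1+\#\{\pi\in P:\pi(x)=a\},\qquad q_P(a|x)=\frac{N_P(x,a)}{K+|P|},$$
$$b_I(P,\pi)=\frac1{|I|}\sum_{t\in I}\frac1{N_P(x_t,\pi(x_t))}.$$
The bonus $b_I(P,\pi)$ is large when $q_P$ seldom agrees with $\pi$. Level $m$ uses a list $P_m$ of length $M_m$, where $M_0=0$ and $M_m=\lceil K2^{m/2}\rceil$ for $m\ge1$.

> **Algorithm 1.** The first epoch begins at round 1. An epoch that begins at $\tau$ draws a fresh schedule, sets its *record* $\rho$ to $0$, and does the following for $t=\tau,\tau+1,\dots$
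>
> **Step 1. Play.** Let $p_t$ be the average of $q_{P_m}(\cdot|x_t)$ over the levels $m$ that have an active window containing $t$. Such a level exists except in the epoch's first $L$ rounds, where $p_t$ is uniform. Play $a_t\sim p_t$.
>
> **Step 2. Update.** For each active window $W$ ending at $t$, with level $m$, define
> $$U_W(\pi)=\widehat R_W(\pi)+b_W(P_m,\pi)$$
> and set $\rho\leftarrow\max\{\rho,\ \max_\pi U_W(\pi)-40\epsilon_m\}$. If $W=W_{m,1}$, also build $P_{m+1}$: start with the empty list $P$ and, $M_{m+1}$ times, append a policy maximizing $U_W(\pi)+16\,b_W(P,\pi)$.
>
> **Step 3. Test.** With $n=t-\tau+1$, begin a new epoch at $t+1$ unless
> $$\sum_{s=\tau}^t\big(\rho-r_s(a_s)\big)\le250J\sqrt{dn}.\tag{3}$$

**Oracle-efficiency.** Each objective in Step 2 is a sum over $s\in W$ of a known function of $\pi(x_s)$, so one ERM call maximizes it. An epoch of length $n$ makes at most
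$$\sum_{m:\ell_m\le n}\big(M_m+2\sqrt{n/\ell_m}\big)=O\big(\sqrt{Kn/C_0}\big)$$
calls. The remaining work is sampling and evaluating the listed policies, which takes polynomial time.

## 5 Main Theorem and Proof Outline

**Theorem 2 (Main Theorem).** *Algorithm 1 guarantees, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(r_t(\pi_t^*(x_t))-r_t(a_t)\big)=\widetilde O\Big(\min\Big\{\sqrt{K(\ln|\Pi|)ST},\ \sqrt{K(\ln|\Pi|)T}+(K\ln|\Pi|)^{\frac13}\Delta^{\frac13}T^{\frac23}\Big\}\Big).$$
*The same holds for Ada-ILTCB⁺.*

**Proof roadmap.** We split the regret of a round at the record:
$$R_t^*-r_t(a_t)=(R_t^*-\rho)+(\rho-r_t(a_t)).$$
The test controls the sum of the second terms. Section 5.1 counts the rounds in which the first term is large. Sections 5.2 and 5.3 sum over levels and epochs. The supporting lemmas are proved in Appendices A–C.

To avoid stopping times, define the *run from $\tau$* for every $\tau\in[T]$. It starts an epoch at $\tau$ with its own random bits, ignores Step 3, and continues to round $T$. All runs share the data $(x_t,r_t)$. We may realize each actual epoch as an initial segment of the corresponding run, so union bounds over deterministic runs and segments suffice.

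Appendix B gives an event $\mathcal G$ of probability at least $1-\delta/2$. On $\mathcal G$, every completed active window $W$ of level $m$, in every run, satisfies
$$R_W(\pi)-\epsilon_m\ \le\ U_W(\pi)\ \le\ R_W(\pi)+2b_W(P_m,\pi)+\epsilon_m\qquad\text{for all }\pi.\tag{4}$$

### 5.1 A main lemma: the record is rarely too low

For an initial segment $I$ of a run, let $D_m(I)$ be the number of drifting level-$m$ windows contained in $I$.

**Lemma 3 (Main Lemma).** *On $\mathcal G$, outside an event of probability at most $\delta/4$, the following holds. Let $I$ be an initial segment of a run, with length $n$ and final record $\rho$. Then for every $m$ with $\ell_m<n$,*
$$\#\{t\in I:R_t^*-\rho>42\epsilon_m\}\le3\Lambda\sqrt{n\ell_m}+\ell_mD_m(I).$$

*Proof.* Rank the level-$m$ windows contained in $I$ by decreasing value $v(W)=\max_\pi R_W(\pi)$, breaking ties by position. This ranking is deterministic. Let $h=\lceil2\Lambda\sqrt{n/\ell_m}\rceil$, and call the first $h$ windows *leading* (all of them, if there are fewer).

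Suppose there are $h$ leading windows, of which $h_i$ lie in group $i$. By (2), the probability that none is active is
$$\prod_i\Big(1-\frac{h_i}{i}\Big)\le\exp\Big(-\frac{h}{2\sqrt{n/\ell_m}}\Big)\le e^{-\Lambda}.$$
Excluding this for all runs, segments and levels costs probability $T^2Je^{-\Lambda}\le\delta/4$.

Any non-leading window $W\subseteq I$ is now ranked below an active window $W'\subseteq I$. By (4) and the definition of the record,
$$v(W)\le v(W')\le\max_\pi U_{W'}(\pi)+\epsilon_m\le\rho+41\epsilon_m.$$
If $W$ is also calm, (1) gives $R_t^*\le\rho+42\epsilon_m$ throughout $W$.

So each counted round lies in a leading window, in a drifting window, or among at most $2\ell_m$ rounds at the two ends of $I$. Finally, $(h+2)\ell_m\le3\Lambda\sqrt{n\ell_m}$. ∎

### 5.2 Dynamic regret for an epoch

**Lemma 4.** *When the conclusion of Lemma 3 holds, every epoch $\mathcal E$ satisfies*
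$$\sum_{t\in\mathcal E}\big(R_t^*-r_t(a_t)\big)\le O\Big(J\Lambda\sqrt{d|\mathcal E|}+\sum_mD_m(\mathcal E)\sqrt{d\ell_m}\Big).$$

*Proof.* The last round contributes at most 1. Let $I$ consist of the other $n$ rounds, assume $n\ge1$, and let $\rho$ be the record at the end of $I$. The test passed there, so
$$\sum_{t\in I}\big(R_t^*-r_t(a_t)\big)\le250J\sqrt{dn}+\sum_{t\in I}(R_t^*-\rho).$$
Round each $R_t^*-\rho\le1$ up to a geometric scale, using Lemma 7 with $c=42$:
$$\sum_{t\in I}(R_t^*-\rho)\le84\sqrt{dn}+84\sum_{m:\ell_m<n}\epsilon_m\,\#\{t\in I:R_t^*-\rho>42\epsilon_m\}.$$
By Lemma 3, the $m$th summand is at most $3\Lambda\sqrt{dn}+D_m(\mathcal E)\sqrt{d\ell_m}$. ∎

### 5.3 Combining regret over epochs

Appendix C shows that restarts are caused by drift.

**Lemma 5.** *On $\mathcal G$, every epoch that ends in a restart is drifting.*

By Lemma 6, any family of disjoint drifting intervals has $\sum_I\sqrt{d|I|}\le\Phi$. Apply this to all epochs but the last. Then apply it, for each $m$, to the drifting level-$m$ windows contained in the epochs. We get
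$$\sum_{\mathcal E}\sqrt{d|\mathcal E|}\le\Phi+\sqrt{dT},\qquad \sum_{\mathcal E}D_m(\mathcal E)\sqrt{d\ell_m}\le\Phi.$$
Azuma–Hoeffding gives $\sum_t\big(r_t(\pi_t^*(x_t))-R_t^*\big)\le\sqrt{dT}$, except with probability $e^{-\Lambda}\le\delta/4$.

Summing Lemma 4, the dynamic regret is $O\big(J\Lambda(\sqrt{dT}+\Phi)\big)$ with probability at least $1-\delta$. Since $S\ge1$ and $d=\widetilde O(K\ln|\Pi|)$, this proves Theorem 2 for Algorithm 1. ∎

## Appendix A. Useful Lemmas

The first two lemmas hold for any $d,L>0$, with $\ell_m=2^mL$ and $\epsilon_m=\sqrt{d/\ell_m}$.

**Lemma 6.** *Any family of disjoint drifting intervals satisfies $\sum_I\sqrt{d|I|}\le\Phi$.*

*Proof.* Each interval contains a switch, so there are fewer than $S$ intervals. Cauchy–Schwarz gives the bound $\sqrt{dST}$. Also,
$$\sqrt{d|I|}=\big(d\sqrt{d/|I|}\big)^{1/3}|I|^{2/3}\le(d\Delta_I)^{1/3}|I|^{2/3},$$
and Hölder's inequality gives the bound $(d\Delta)^{1/3}T^{2/3}$. ∎

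**Lemma 7.** *If $z\le1\le c\epsilon_0$ and $n\ge1$, then*
$$z\le2c\sqrt{d/n}+2c\sum_{m:\ell_m<n}\epsilon_m\mathbf 1\{z>c\epsilon_m\}.$$

*Proof.* Assume $z>2c\sqrt{d/n}$, and take the least $m$ with $z>c\epsilon_m$. Then $m\ge1$ and $z\le c\epsilon_{m-1}\le2c\epsilon_m$. This forces $\ell_m<n$. ∎

**Lemma 8.** *Let $m\ge1$ and $V=W_{m-1,1}$. The list $P_m$ of Algorithm 1 satisfies*
$$U_V(\pi)+16\,b_V(P_m,\pi)\le U_V(P_m)+\epsilon_m\qquad\text{for all }\pi.$$

*Proof.* Let $\pi_k$ be the $k$th entry of $P_m$, and let $P^k$ be the list of entries before it. Bonuses only decrease as the list grows, so the greedy choice gives
$$U_V(\pi)+16\,b_V(P_m,\pi)\le U_V(\pi_k)+16\,b_V(P^k,\pi_k).$$
Fix a context $x$ and an action $a$. The $i$th entry that plays $a$ at $x$ has $N_{P^k}(x,a)=i$. Therefore
$$\sum_kb_V(P^k,\pi_k)\le K(1+\ln M_m)\le KJ,$$
where we used $M_m\le2\ell_m/C_0\le T/3$. Average the first display over $k$, and note that $16KJ/M_m\le\epsilon_m$. ∎

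## Appendix B. Concentration Results

For a fixed list $P$, let $\bar b_I(P,\pi)$ be the expectation of $b_I(P,\pi)$ over the contexts. The next lemma does not depend on the algorithm.

**Lemma 9.** *With probability at least $1-\delta/4$, for all intervals $I$, lists $P$ and policies $\pi$, each of $b_I(P,\pi)$ and $\bar b_I(P,\pi)$ is at most twice the other plus $2(|P|+1)C_0/|I|$.*

*Proof.* A variable $X\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$, by convexity. For independent variables of this kind, Markov's inequality shows that each of
$$\sum X_t\le2\sum\mu_t+u,\qquad \sum\mu_t\le2\sum X_t+2u\tag{5}$$
fails with probability at most $e^{-u}$. Take $X_t=1/N_P(x_t,\pi(x_t))$ and $u=(|P|+1)C_0$. The total failure probability is at most
$$2T^2\sum_{M\ge0}\big(|\Pi|e^{-C_0}\big)^{M+1}\le\delta/4.\qquad∎$$

Within a run, let $\mathbb E_t$ condition on the schedule and on everything before round $t$.

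**Lemma 10.** *With probability at least $1-\delta/4$, every run satisfies (4), and each of its initial segments $I$ satisfies*
$$\sum_{t\in I}\big(\mathbb E_t[r_t(a_t)]-r_t(a_t)\big)\le\sqrt{d|I|}.\tag{6}$$

*Proof.* By Azuma–Hoeffding, (6) fails for a given segment with probability at most $e^{-\Lambda}$.

For (4), fix a run and its schedule, an active window $W\subseteq[T]$ of level $m$, and a policy $\pi$. Let $\gamma=1/(J(K+M_m))\le1/4$. For $t\in W$, write
$$Z=\widehat r_t(\pi(x_t)),\qquad y=r_t(\pi(x_t)),\qquad N=N_{P_m}(x_t,\pi(x_t)).$$
Step 1 ensures $p_t(\pi(x_t))\ge\gamma N$, so $\gamma Z\le1$. Since $e^z\le1+z+\frac34z^2$ for $z\le1$, averaging over $a_t$ alone gives
$$\mathbb E_{a_t}e^{\pm\gamma Z}\le1\pm\gamma y+\frac{3\gamma}{4N}\le(1\pm\gamma y)\,e^{\gamma/N}.$$
Hence $\mathbb E_te^{\pm\gamma Z-\gamma/N}\le1\pm\gamma R_t(\pi)\le e^{\pm\gamma R_t(\pi)}$. Multiply over $t\in W$ and apply Markov's inequality. Except with probability $2e^{-C_0}$,
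$$|\widehat R_W(\pi)-R_W(\pi)|\le b_W(P_m,\pi)+\frac{C_0}{\gamma\ell_m}.$$
As $K+M_m\le3K2^{m/2}$, the last term is at most $\epsilon_m$. This gives (4).

Each run has at most $T$ windows inside $[T]$. The total failure probability is therefore at most $2T^2|\Pi|e^{-C_0}+T^2e^{-\Lambda}\le\delta/4$. ∎

The event $\mathcal G$ is the intersection of the events in Lemmas 9 and 10.

## Appendix C. Restarts Require Drift

*Proof of Lemma 5.* Let $I$ be a calm initial segment of length $n$ of the run from $\tau$. We show that (3) holds at its end. Write $R=R_\tau$ and $R^*=R_\tau^*$. Only levels with $\ell_m\le n$ occur in $I$, and for these $\Delta_I\le\epsilon_m$.

**The record is at most $R^*$.** We show by induction on $m$ that every active window $W\subseteq I$ of level $m$ satisfies
$$U_W(\pi)\le\tfrac12\big(R(\pi)+R^*\big)+40\epsilon_m\qquad\text{for all }\pi.\tag{7}$$
For $m=0$, (4) gives $U_W\le3+\epsilon_0\le40\epsilon_0$.

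Let $m\ge1$ and $V=W_{m-1,1}\subseteq I$. By (4) and (1), $U_V(\pi)\ge R(\pi)-\epsilon_{m-1}-\epsilon_m$. Use this on the left side of Lemma 8, and use (7) for $V$ on the right side. Since $41\sqrt2+2\le60$,
$$R(\pi)+16\,b_V(P_m,\pi)\le\tfrac12\big(R(P_m)+R^*\big)+60\epsilon_m\le R^*+60\epsilon_m.\tag{8}$$

To pass from $V$ to $W$, apply Lemma 9, then (1), then Lemma 9 again:
$$b_W(P_m,\pi)\le4b_V(P_m,\pi)+2\Delta_I+\frac{10(M_m+1)C_0}{\ell_m}\le4b_V(P_m,\pi)+3\epsilon_m.$$
The last step uses $M_m+1\le2K2^{m/2}$. Now (4), (1) and (8) give
$$U_W(\pi)\le R(\pi)+8b_V(P_m,\pi)+8\epsilon_m\le\tfrac12\big(R(\pi)+R^*\big)+38\epsilon_m.$$
This proves (7), and hence $\rho\le R^*$.

**The collected reward is close to $nR^*$.** Taking $\pi=\pi_\tau^*$ in the first inequality of (8) gives $R(P_m)\ge R^*-120\epsilon_m$. The distribution $q_{P_m}$ follows a random entry of $P_m$, except with probability $K/(K+M_m)\le\epsilon_m$. By (1), its expected reward in any round of $I$ is thus at least $R^*-122\epsilon_m$. This also holds for $m=0$, because $\epsilon_0\ge1$.

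By (2), level $m$ is active in at most $2\sqrt{n\ell_m}$ rounds of $I$. Including the first $L$ rounds and the deviation (6),
$$\sum_{t\in I}\big(\rho-r_t(a_t)\big)\le\min\{L,n\}+\sum_m244\,\epsilon_m\sqrt{n\ell_m}+\sqrt{dn}\le(244J+2)\sqrt{dn}.$$
So the test passes. ∎

## Appendix D. The Theorem for Ada-ILTCB⁺

Of the lemmas above, this appendix uses only Lemmas 6, 7 and 9. We reset the parameters to
$$d=KC_0,\quad L=\lceil4d\rceil,\quad \ell_m=2^mL,\quad \epsilon_m=\sqrt{d/\ell_m},\quad \nu_m=\epsilon_m/K,\quad C=1.2\times10^7.$$
Then $\frac14\le\epsilon_0\le\frac12$ and $C_0/(\nu_m\ell_m)=\epsilon_m$. Inequalities between functions of $\pi$ are meant for every $\pi$.

### D.1 The algorithm

We restate the algorithm of Chen et al. with its variances rescaled. Let $\mathcal B_j$ be the first $\ell_j$ rounds of the current epoch. Block $0$ is $\mathcal B_0$, and block $j\ge1$ is $\mathcal B_j\setminus\mathcal B_{j-1}$. Block $m$ begins by choosing a distribution $Q_m$ on $\Pi$. Define
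$$q_m(a|x)=\nu_m+(1-K\nu_m)\,Q_m\{\pi:\pi(x)=a\},$$
$$G_A(\pi)=\max_{\pi'}\widehat R_A(\pi')-\widehat R_A(\pi),\qquad w^m_A(\pi)=\frac1{|A|}\sum_{t\in A}\frac{\nu_m}{q_m(\pi(x_t)|x_t)}.$$
The distribution $Q_0$ is arbitrary. For $m\ge1$, $Q_m$ is any distribution with
$$G_{\mathcal B_{m-1}}(Q_m)\le2C\epsilon_m,\qquad w^m_{\mathcal B_{m-1}}\le2\epsilon_m+G_{\mathcal B_{m-1}}/C.\tag{9}$$

In each round of block $j$, an independent draw starts at most one *replay*. It starts one of index $m<j$ with probability $1/\sqrt{\ell_j\ell_m}$. That replay lasts $\ell_m$ rounds, unless the block ends first. The learner plays the average of $q_m$ over the distinct indices being replayed, of which there are at most $J$. If there are none, it plays $q_j$.

Let $\mathrm{Test}(A,B,k,m)$ be the three conditions
$$G_A<4G_B+6400J\epsilon_k,\qquad G_B<4G_A+6400J\epsilon_k,\qquad w_A^m<41w_B^m+800\epsilon_m.$$
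When a replay $A$ of index $m$ is completed in block $j$, the algorithm checks $\mathrm{Test}(A,\mathcal B_{j-1},m,m)$. At the end of block $j$, it checks $\mathrm{Test}(\mathcal B_j,\mathcal B_k,k,k+1)$ for all $k<j$. Any failure starts a new epoch.

### D.2 Concentration

**Variances.** Let $\bar w_A^m$ be the expectation of $w_A^m$ over fresh contexts, with $Q_m$ held fixed. Write $\bar w_t^m$ when $A=\{t\}$. We reduce to lists by sampling, following Dudík et al. (2011).

Put $\mu=1/\nu_m-K\ge2$, and draw a list $P$ of $M=\lceil\mu\rceil\le\frac32\mu$ independent policies from $Q_m$. Fix $x$ and $a$, and let $y=Q_m\{\pi:\pi(x)=a\}$. Then $\nu_m/q_m(a|x)=1/(1+\mu y)$, and $N_P(x,a)-1$ is binomial with parameters $M$ and $y$. For $y>0$,
$$\mathbb E\frac1{N_P(x,a)}=\frac{1-(1-y)^{M+1}}{(M+1)y}\le\min\Big\{1,\frac1{\mu y}\Big\}.$$
Together with Jensen's inequality, this gives, for all $y\ge0$,
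$$\frac{2/3}{1+\mu y}\le\mathbb E\frac1{N_P(x,a)}\le\frac2{1+\mu y}.$$
Average Lemma 9 over $P$ and use $M+1\le1/\nu_m$. Whenever $|A|\ge\ell_m/2$,
$$w_A^m\le6\bar w_A^m+6\epsilon_m,\qquad \bar w_A^m\le6w_A^m+6\epsilon_m.\tag{10}$$

**Rewards.** Call $A$ a *level-$m$ sample* if it is a completed $\mathcal B_m$ or a completed replay of index $m$. Each $t\in A$ has an index $k(t)\le m$ with $p_t\ge q_{k(t)}/J\ge\gamma$, where $\gamma=\nu_m/J$. For a replay we take $k(t)=m$.

Let $\mathbb E_t$ condition on the past and on the replay draw of round $t$. These determine whether $p_t\ge\gamma$ for all contexts and actions. In any such round, $e^z\le1+z+z^2$ for $z\le1$ gives
$$\mathbb E_t\exp\big(\pm\gamma(\widehat r_t(\pi(x_t))-R_t(\pi))\big)\le\exp\big(\gamma^2\,\mathbb E_t[1/p_t(\pi(x_t))]\big).$$
Multiply over those rounds of a fixed interval of length $\ell_m$, and apply Markov's inequality. By a union bound, except with probability $2T^2|\Pi|e^{-C_0}\le\delta/4$, every level-$m$ sample satisfies
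$$|\widehat R_A-R_A|\le\frac1{\ell_m}\sum_{t\in A}\frac{\epsilon_m}{\epsilon_{k(t)}}\,\bar w_t^{k(t)}+J\epsilon_m.\tag{11}$$

### D.3 Restarts require drift

Assume (10) and (11), and suppose the epoch so far, $I$, is calm. Let $A,B\subseteq I$, with $\ell_k\le|I|$ and $|B|\ge\ell_k/2$. By (1) and (10),
$$\bar w_A^k\le6w_B^k+7\epsilon_k.\tag{12}$$
If also $|A|\ge\ell_k/2$, then $w_A^k\le36w_B^k+48\epsilon_k$. So the third condition of every test holds.

Let $\tau$ be the first round of $I$, and put $G=R_\tau^*-R_\tau$. We show by induction on $m$ that every level-$m$ sample $A\subseteq I$ satisfies
$$|G_A-G|\le G/4+44J\epsilon_m.\tag{13}$$
For $t\in I$ and $1\le k\le m$, combine (12), (9) and the induction hypothesis for $\mathcal B_{k-1}$:
$$\bar w_t^k\le19\epsilon_k+6G_{\mathcal B_{k-1}}/C\le G/4+20J\epsilon_k.$$
The final bound also holds for $k=0$, since $\bar w_t^0\le1$. Hence (11) and (1) give
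$$|\widehat R_A-R_\tau|\le G/4+22J\epsilon_m.$$
It follows that $|\max_\pi\widehat R_A(\pi)-R_\tau^*|\le22J\epsilon_m$. These two bounds prove (13).

By (13), two samples $A,B$ of levels at least $k$ satisfy $G_A-4G_B\le220J\epsilon_k$. So the other two conditions hold as well. Every epoch that ends in a restart is therefore drifting.

### D.4 Dynamic regret for a block

Fix a block of index $j\ge1$ and write $g=G_{\mathcal B_{j-1}}$. For $1\le m\le j$, $\mathrm{Test}(\mathcal B_{j-1},\mathcal B_{m-1},m-1,m)$ holds. It was checked at the end of the previous block if $m<j$, and it is trivial if $m=j$. With (9), this gives
$$g(Q_m)=O(J\epsilon_m),\qquad w^m_{\mathcal B_{j-1}}\le164g/C+O(J\epsilon_m).\tag{14}$$

The role of $R_t^*-\rho$ is now played by a per-round form of the excess regret of Chen et al.,
$$z_t=\max_\pi\{R_t^*-R_t(\pi)-5g(\pi)\}\in[0,1].$$
By (14), playing $q_m$ in round $t$ has expected regret at most
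$$z_t+O(J\epsilon_m).\tag{15}$$
This is also true for $m=0$, since $\epsilon_0\ge\frac14$.

**A passed replay bounds $z_t$.** Suppose a replay $A=[t,t+\ell_m-1]$ of index $m\ge1$ is completed and passes its test. By (10), the test and (14),
$$\bar w_A^m\le246\,w^m_{\mathcal B_{j-1}}+O(\epsilon_m)\le g/4+O(J\epsilon_m).$$
By (11) and the first two test conditions, for all $\pi$ and $\pi'$,
$$R_A(\pi')-R_A(\pi)\le G_A(\pi)-G_A(\pi')+\frac{g(\pi)+g(\pi')}4+O(J\epsilon_m)\le5g(\pi)+O(J\epsilon_m).$$
If $A$ is also calm, take $\pi'=\pi_t^*$ and use (1). This gives $z_t\le cJ\epsilon_m$ for an absolute constant $c\ge4$. For $m=0$ this bound always holds.

**Counting.** Condition only on the history before the block, which fixes every $z_t$. Make the replay draws for the whole planned block in advance.

For $m<j$, let $H_m$ be the set of planned rounds $t$ such that $z_t>cJ\epsilon_m$ and $[t,t+\ell_m-1]$ is a calm subinterval of $[T]$. Put $h=\lceil\Lambda\sqrt{\ell_j\ell_m}\rceil$. If $|H_m|\ge h$, then except with probability $e^{-\Lambda}$, one of its first $h$ rounds draws a replay of index $m$. Under (10) and (11), that replay cannot be completed and pass. So the block ends no later than the replay's last round, and the realized block $\mathcal J$ contains at most $h+\ell_m$ rounds of $H_m$.

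Let $X_m$ be the set of all $t$ for which $[t,t+\ell_m-1]$ is a drifting subinterval of $[T]$. Allowing $\ell_m$ more rounds at the end of the horizon, we get the analogue of Lemma 3:
$$\#\{t\in\mathcal J:z_t>cJ\epsilon_m\}\le2\Lambda\sqrt{\ell_j\ell_m}+|X_m\cap\mathcal J|.$$

By (5), except with probability $e^{-\Lambda}$, the block has at most $2\sqrt{\ell_j/\ell_m}+\Lambda$ replays of index $m$. Each adds $O(J\sqrt{d\ell_m})$ through the second term of (15). The rounds without a replay add $O(J\sqrt{d\ell_j})$ in total. Bound the first term of (15) by Lemma 7, with $n=\ell_j$ and constant $cJ$. Altogether,
$$\sum_{t\in\mathcal J}\big(R_t^*-\mathbb E_t[r_t(a_t)]\big)\le O\Big(J^2\Lambda\sqrt{d\ell_j}+J\sum_{m<j}\epsilon_m|X_m\cap\mathcal J|\Big).\tag{16}$$

### D.5 Combining regret over blocks and epochs

In an epoch $\mathcal E$, block $0$ costs at most $\min\{L,|\mathcal E|\}=O(\sqrt{d|\mathcal E|})$. Every other block has $\ell_j\le2|\mathcal E|$, so the first terms of (16) sum geometrically to $O(J^2\Lambda\sqrt{d|\mathcal E|})$. By Section D.3 and Lemma 6,
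$$\sum_{\mathcal E}\sqrt{d|\mathcal E|}\le\Phi+\sqrt{dT}.$$

For the second terms, split $X_m$ into residue classes modulo $\ell_m$. Each class indexes disjoint drifting intervals, so by Lemma 6 it has at most $\Phi/\sqrt{d\ell_m}$ elements. Thus $\epsilon_m|X_m|\le\Phi$.

Finally, Azuma–Hoeffding converts conditional expectations into realized regret at a cost of $O(\sqrt{T\Lambda})$. There are at most $T$ blocks, so the total failure probability is at most $\delta/2+(2TJ+1)e^{-\Lambda}\le\delta$. Outside this event, the dynamic regret is
$$O\big(J^2\Lambda(\sqrt{dT}+\Phi)\big),\qquad d=KC_0.$$
This proves Theorem 2 for Ada-ILTCB⁺. ∎
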